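# Random Selection Is a Minimax Optimal Private Learner Even When All Negative Examples Are Public

Claude

*Autonomous unpublished manuscript*

## Abstract

In many learning tasks only the positive examples are sensitive. Bassily, Moran and Nandi showed that halfspaces, which cannot be learned under differential privacy, become learnable when the negative examples are public. This paper proves that their result does not extend to all VC classes, and determines the optimal error up to a constant factor. Over classes of VC dimension $d\ge 2$, the minimax error with $n$ examples and $(\varepsilon,\delta)$-privacy for the positives is $\Theta(\min\{1,d/(\delta n)\})$, for every finite $\varepsilon$. This rate is attained by binomial selection, a scheme used to certify robustness against data poisoning. In particular, a class of VC dimension two cannot be learned with $\delta=o(1/n)$, however many public negatives are supplied. The class consists of the short paths in high-girth expanders. Dimension two is the smallest possible: every class of VC dimension one is learnable with $\delta=0$.

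## 1 Introduction

Differential privacy limits what can be learned. Even thresholds on an infinite line have no private learner [2, 7]. Public data can remove this obstacle, since every VC class is privately learnable given a small public sample from the same distribution [1, 4]. However, the people who release their records often differ from those who do not. In a medical study, healthy participants may waive privacy while patients insist on it. Bassily, Moran and Nandi [3] formalized this setting, in which the label determines whether an example is private, and proved that halfspaces are learnable in it. Their case study leaves the general question open: *is every VC class privately learnable once the examples of one label are public?*

We answer this question in the negative. The question was suggested by an analogy with the poisoning defense of Chen, Li, Wu, Sheng and Li [8]. They train on a random selection of the data and compare two training sets through two quantities: a likelihood ratio on the selections that avoid the modified examples, and the probability of selecting a modified example. Their "Case 3" confines the attacker to certain labels and treats the others as clean. The two quantities play the roles of $e^\varepsilon$ and $\delta$, and Case 3 corresponds to label-determined privacy. Their binomial selection gives a private learner, and we show that in the worst case no learner improves on it. Our contributions are:

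- We construct a class of VC dimension two that is not privately learnable even with any number of public negative examples.
- We show that the minimax error in VC dimension $d\ge2$ is $\Theta(\min\{1,d/(\delta n)\})$, and that binomial selection attains it.
- We show that selecting from the public part alone learns every class of VC dimension one with $\delta=0$.

## 2 Related Works

Jia et al. [12] certified bagging against poisoning, and Chen et al. [8] extended the certificate to general selection schemes. That subsampling at rate $\delta$ gives $(0,\delta)$-privacy is folklore. Without public data, private learnability is equivalent to finite Littlestone dimension [2, 6]. Positive results with side information typically reduce the class to a finite family and apply the exponential mechanism [14]. The family may be a cover built from public data [1, 4], a cover for a smooth distribution [10], or a family built by convex geometry [3]. Containers [5, 9] are one-sided covers of a similar kind, and our scheme for dimension one follows this pattern. Our lower bound borrows the use of Ramsey's theorem from Alon, Livni, Malliaris and Moran [2], and dilution by a dummy example from Alon, Bassily and Moran [1]. That unique shortest paths have VC dimension two is also known [16]. Random graphs were recently used to separate online from private learnability [15], but we do not use that result. The new ingredient here is an ordering of the learner's output, obtained from expansion, that reveals on which side of two test points the private examples lie.

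## 3 Preliminaries

### Learner

A concept class $\mathcal C$ is a nonempty family of subsets of a countable set $X$. We identify sets with their indicator functions. A distribution $\mathcal D$ on $X\times\{0,1\}$ is *realizable* if some $c\in\mathcal C$ satisfies $y=c(x)$ almost surely. A learner $A$ maps a sequence $S$ of $n$ examples to a random set $h\subseteq X$, which need not belong to $\mathcal C$. The error of $h$ is $\operatorname{err}_{\mathcal D}(h)=\Pr_{\mathcal D}[h(x)\ne y]$.

### Privacy model

Two sequences $S,S'$ are *neighbors* if they agree outside one entry, and that entry has label $1$ in both. A learner is *$(\varepsilon,\delta)$-private* if, for all neighbors and all events $E$,
$$\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta .$$
Negative examples receive no protection. Integrating over level sets gives, for every measurable $\phi$ with values in $[0,1]$,
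$$\mathbb E\,\phi(A(S))\le e^\varepsilon\,\mathbb E\,\phi(A(S'))+\delta. \tag{1}$$

### Random selection scheme

A random selection scheme $\mu$ maps $S$ to a random *record*. A record consists of some of the examples, their indices, and side information from a finite set. A base learner $f$ maps the record to a hypothesis.

### Minimax error

We write
$$\mathcal E(\mathcal C,n,\varepsilon,\delta)=\inf_A\ \sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^n}\operatorname{err}_{\mathcal D}(A(S)),$$
where $A$ is $(\varepsilon,\delta)$-private and $\mathcal D$ is realizable. The expectation includes the learner's randomness.

### Cited results

Besides the finite Ramsey theorem, we use two published results.

**Fact 1** (Haussler, Littlestone and Warmuth [11]). Every class of VC dimension at most $d$ has a learner whose expected error, given $k\ge0$ independent examples from a realizable distribution, is at most $d/(k+1)$.

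**Fact 2** (Lubotzky, Phillips and Sarnak [13]). For every prime $q\equiv1\pmod 4$ there are finite $(q+1)$-regular graphs of arbitrarily large girth whose random walk matrix has norm at most $2\sqrt q/(q+1)$ on the vectors orthogonal to the constants.

## 4 Proposed Framework

We address two problems:

1. What error can a private random selection scheme achieve?
2. Can any other learner make better use of the public examples?

Theorem 1 answers both in the worst case over classes. We read a fraction with denominator zero as $+\infty$. The proofs of the theorem and its corollaries are in the appendix.

**Theorem 1.** *Let $d\ge2$, $n\ge1$, $0\le\varepsilon<\infty$ and $0\le\delta\le1$.*

*(a) Every class $\mathcal C$ of VC dimension at most $d$ satisfies*
$$\mathcal E(\mathcal C,n,\varepsilon,\delta)\le\min\Big\{1,\frac d{\delta n}\Big\}.$$

*(b) There is a class $\mathcal C_d$ of VC dimension at most $d$, depending only on $d$, such that*
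$$\mathcal E(\mathcal C_d,n,\varepsilon,\delta)\ge\min\Big\{\frac18,\frac d{48\,\delta n}\Big\}.$$

For example, if $\delta\le1/(3n)$, every private learner for $\mathcal C_2$ has worst-case error at least $1/8$, whatever the values of $n$ and $\varepsilon$. Part (b) is the main result.

### Privacy and error of two random selection schemes

The following lemma is the comparison behind Theorem 1 of [8], restated as a privacy guarantee.

**Lemma 1.** *For neighbors $S,S'$, let $\Omega$ be the set of records that omit the modified index. Suppose that all neighbors satisfy*
$$\Pr[\mu(S)=z]\le e^\varepsilon\Pr[\mu(S')=z]\quad(z\in\Omega),\qquad \Pr[\mu(S)\notin\Omega]\le\delta .$$
*Then $f\circ\mu$ is $(\varepsilon,\delta)$-private for every base learner $f$.*

*Proof.* For every event $E$,
$$\Pr[f(\mu(S))\in E]\le\sum_{z\in\Omega}\Pr[\mu(S)=z]\Pr[f(z)\in E]+\delta\le e^\varepsilon\Pr[f(\mu(S'))\in E]+\delta.\qquad\square$$

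We apply it to two schemes.

1. **Binomial selection.** Keep each example independently with probability $\delta$, and run the learner of Fact 1 on the kept examples.
2. **Selection from the public part.** Let each candidate hypothesis be specified by at most two negative examples and side information. Choose a candidate with probability proportional to $e^{-\varepsilon F/2}$, where $F$ is its number of training errors. The appendix describes the candidates.

**Corollary 1** (Binomial selection). *For $\delta>0$, scheme 1 is $(0,\delta)$-private and has expected error at most $d/(\delta n)$ on every class of VC dimension at most $d$.*

**Corollary 2** (Selection from the public part). *For $\varepsilon>0$, $n\ge3$ and every class of VC dimension one, scheme 2 is $(\varepsilon,0)$-private and has expected error at most*
$$\frac{4(1+2/\varepsilon)\ln(2n+2)}{n-2}.$$

**Comparison with previous works.** For $\varepsilon\le 1$ and $\delta=0$, enough public data from the same distribution gives error $\tilde O(d/(\varepsilon n))$ for every VC class [1]. Public negatives give error $\tilde O(d^2/(\varepsilon n))$ for halfspaces in $\mathbb R^d$ [3]. Theorem 1 shows that public negatives give no vanishing bound of this kind for general VC classes. The lower bounds of [2, 7] do not imply this, because they rest on thresholds, which are learnable here by Corollary 2. Classes of finite Littlestone dimension cannot be counterexamples either [6]. We know of no earlier VC class that is unlearnable under approximate privacy in this model.

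### The hard class

By Fact 2, for each $i\ge1$ there is a finite regular graph $G_i=(V_i,E_i)$ with the following properties:

- its degree is at least $i$;
- its girth is greater than $2i$;
- its random walk matrix has norm at most $1/i$ on the vectors orthogonal to the constants.

Take the sets $V_i$ to be disjoint. A *short path* is the vertex set of a path with at most $i$ vertices in some $G_i$. Put $r=\lfloor d/2\rfloor$ and
$$X=\{\star\}\cup\Big([r]\times\bigcup_iV_i\Big).$$
A concept of $\mathcal C_d$ consists of one short path in each of the $r$ copies. No concept contains $\star$.

Suppose that $u,v,w$ lie in this order on a short path of $G_i$. Every short path containing $u$ and $w$ then contains $v$, since two different $u$–$w$ subpaths would produce a cycle of length less than $2i$. So no three points of one copy are shattered, and the VC dimension is at most $2r\le d$.

Here is the idea of the lower bound. Positives are drawn from a random path, and negatives from the whole graph. An accurate hypothesis is a small set of vertices that contains most of the positives. By expansion, a small set can be ordered so that a random walk rarely moves from a vertex of the set to a later one. Now take two test points on the path that both lie in the hypothesis. If all private examples lie to their left, the right test point is rarely the later one in this order. If all lie to their right, the left test point is rarely the later one. Privacy forces these two situations to look alike, so the two points can rarely both lie in the hypothesis.

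### More public information

**Corollary 3.** *The bound of Theorem 1(b) still holds if the learner receives any finite number $N$ of extra examples drawn from $\mathcal D$ conditioned on label $0$. Moreover, one class of VC dimension at most $2d$ satisfies the same bound whichever of the two labels is declared public.*

## 5 Conclusion

Making one label public does not make every VC class privately learnable. Failure begins exactly at VC dimension two. From that dimension on, binomial selection is minimax optimal up to a constant factor, although it takes no advantage of the negatives being public. The result is a worst case over classes, and the Ramsey argument needs very large graphs. Characterizing the individual classes that benefit from public negatives remains open.

# Appendix

## A Proof of Theorem 1

Part (a) follows from Corollary 1, which is proved in Appendix B. For part (b), fix an $(\varepsilon,\delta)$-private learner $A$ on $n$ examples. Let $b$ be a positive integer, and set
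$$M=n+2b+2,\qquad \gamma=\frac2b+\frac{2e^\varepsilon}{\sqrt b},\qquad p=\min\Big\{\frac1{2r},\frac1{4\delta n}\Big\}.$$
Lemma 3 will supply an integer $m$ that depends only on $n,r,b$. We work in a graph $G_i$ with $i\ge m$. Write $V$ for its vertex set and $P$ for its random walk matrix, and let $\operatorname{vol}(U)=|U|/|V|$. At the end we let $i\to\infty$, and then $b\to\infty$.

### A.1 Ordering a set of vertices

**Lemma 2.** *For every $U\subseteq V$ and $\ell\ge1$ there is a linear order $\preceq$ on $U$ such that every $u\in U$ satisfies*
$$\sum_{v\in U:\ u\preceq v}P^\ell(u,v)\le\operatorname{vol}(U)+\frac1i .$$

*Proof.* Let $U'\subseteq U$ be nonempty. Splitting its indicator vector into a constant part and an orthogonal part gives
$$\sum_{u,v\in U'}P^\ell(u,v)\le\frac{|U'|^2}{|V|}+\frac{|U'|}i .$$
Hence some $u\in U'$ has $\sum_{v\in U'}P^\ell(u,v)\le\operatorname{vol}(U)+1/i$. Starting from $U'=U$, repeatedly remove such a vertex, and order the vertices by their time of removal. $\square$

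Fix one such order for each pair $(U,\ell)$.

### A.2 Templates

A *template* $\tau$ is a sequence of $n$ symbols. Each symbol is $\star$, $(j,-)$ or $(j,t)$, where $j\in[r]$ and $t\in[m]$. We call $t$ a *position*.

A template defines the following experiment. Draw $r$ independent simple random walks $w^j=(w^j_1,\dots,w^j_m)$ in $G_i$, each from a uniform starting vertex. Independently draw uniform vertices $u_1,\dots,u_n$. The $a$-th training example is
$$\begin{cases}(\star,0)&\text{if }\tau_a=\star,\\ ((j,u_a),0)&\text{if }\tau_a=(j,-),\\ ((j,w^j_t),1)&\text{if }\tau_a=(j,t).\end{cases}$$
Run $A$ to obtain $h$, and put $h_j=\{v\in V:(j,v)\in h\}$. We write $\mathbb E_\tau$ and $\Pr_\tau$ for this experiment. The training set need not be realizable; Section A.5 corrects for this.

For $t<t'$, let $\preceq$ be the order fixed for $(h_j,t'-t)$, and define
$$Y_j^{\rightarrow}(t,t')=\mathbf 1\big[w^j_t,w^j_{t'}\in h_j\text{ and }w^j_t\preceq w^j_{t'}\big],$$
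$$Y_j^{\leftarrow}(t,t')=\mathbf 1\big[w^j_t,w^j_{t'}\in h_j\text{ and }w^j_{t'}\preceq w^j_t\big].$$
These are functions of $h$ and the walks only, and
$$\mathbf 1[w^j_t,w^j_{t'}\in h_j]\le Y_j^{\rightarrow}(t,t')+Y_j^{\leftarrow}(t,t'). \tag{2}$$

A *statistic* is one of the variables $\operatorname{vol}(h_j)$, one of the variables $Y$, or a product of two variables $Y$. A *configuration* is a template together with a statistic, and its *value* is the expectation of the statistic. A configuration mentions at most $n+4$ positions. Two configurations are *similar* if a strictly increasing map of positions carries one to the other.

**Lemma 3.** *There is an integer $m$, depending only on $n,r,b$, with the following property. For every learner and every $G_i$ there is a set $H\subseteq[m]$ of size $rM$ such that similar configurations with positions in $H$ have values within $1/b$ of each other.*

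*Proof.* Let $1\le k\le n+4$, and consider the similarity classes of configurations that mention exactly $k$ distinct positions. Their number is bounded in terms of $n$ and $r$. Each $k$-subset of $[m]$ carries exactly one configuration from each of these classes. Color the subset by the list of the integers $\lfloor b\cdot\text{value}\rfloor$ of those configurations. The number of colors is bounded in terms of $n,r,b$. Apply Ramsey's theorem successively for $k=1,\dots,n+4$. $\square$

Split $H$ into consecutive blocks $H_1<\dots<H_r$ of size $M$. Call a triple $(\tau,t,t')$ *$j$-regular* if:

- the *test positions* $t<t'$ belong to $H_j$;
- each positive symbol $(j',s)$ of $\tau$ has $s\in H_{j'}$;
- all template positions and test positions are distinct.

### A.3 Crossing one private example

**Lemma 4.** *Let $(\tau,t,t')$ and $(\tilde\tau,\tilde t,\tilde t')$ be $j$-regular, with templates that agree apart from their positions. Suppose that the relative orders of their positions differ only by the exchange of one test position with an adjacent template position of copy $j$. Then, for each $\sigma\in\{\rightarrow,\leftarrow\}$,*
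$$\big|\mathbb E_\tau Y_j^\sigma(t,t')-\mathbb E_{\tilde\tau}Y_j^\sigma(\tilde t,\tilde t')\big|\le\delta+\gamma .$$

*Proof.* Choose new positions in $H_j$ for the positive symbols of copy $j$ and for the test position that does not move, preserving their relative order. Call the new template $\theta$, the unmoved test position $y$, and the crossed template position $s$. Since $M=n+2b+2$, we can leave room in $H_j$ for two sets $I^-,I^+$ of size $b$ and one more position $s'$ such that
$$I^-<s<I^+<s',$$
and such that neither $y$ nor any template position other than $s$ lies between $\min I^-$ and $s'$.

For $x\in I^-\cup I^+$, let $Y_x$ be the variable $Y_j^\sigma$ at the test positions $x$ and $y$, taken in increasing order. Put
$$Z=\frac1b\sum_{x\in I^-}Y_x-\frac1b\sum_{x\in I^+}Y_x\ \in[-1,1].$$
The configuration $(\theta,Y_x)$ is similar to one of the two configurations in the lemma when $x\in I^-$, and to the other when $x\in I^+$. By Lemma 3, the difference to be bounded is therefore at most
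$$\frac2b+\mathbb E_\theta|Z|. \tag{3}$$

Let $\theta'$ be $\theta$ with the symbol $(j,s)$ replaced by $(j,s')$. No position of $\theta'$ separates two elements of $I^-\cup I^+$. Hence the configurations $(\theta',Y_xY_{x'})$, for $x<x'$ in this set, are all similar. Their values lie in an interval $[\kappa,\kappa+1/b]$ with $\kappa\ge0$. Expanding the square gives
$$b^2\,\mathbb E_{\theta'}Z^2\le 2b+2b(b-1)\Big(\kappa+\frac1b\Big)-2b^2\kappa\le4b .$$
Thus $\mathbb E_{\theta'}|Z|\le2/\sqrt b$.

Now condition on the walks and on $u_1,\dots,u_n$. The training sets of $\theta$ and $\theta'$ are then neighbors, and $|Z|$ is the same $[0,1]$-valued function of $h$ in both experiments. Applying (1) and averaging gives
$$\mathbb E_\theta|Z|\le\frac{2e^\varepsilon}{\sqrt b}+\delta.$$
Together with (3), this proves the lemma. $\square$

### A.4 Covering two test points

**Lemma 5.** *Let $(\tau,t,t')$ be $j$-regular, and let $K$ be the number of positive symbols of copy $j$ in $\tau$. Then*
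$$\Pr_\tau[w^j_t,w^j_{t'}\in h_j]\le2\,\mathbb E_\tau\operatorname{vol}(h_j)+\frac2i+\frac2b+2K(\delta+\gamma).$$

*Proof.* In the relative order of positions, move $t'$ past the template positions of copy $j$ to its right, one at a time. Then do the same with $t$. Every intermediate order is realized by a $j$-regular triple, because $M\ge n+2$. Let $(\tau^*,x,x')$ be the final triple, and let $K^{\rightarrow}$ be the number of exchanges made.

All positions of copy $j$ in $\tau^*$ are smaller than $x$. Condition on $w^j_1,\dots,w^j_x$, the other walks, the vertices $u_a$, and the learner's randomness. This determines $h$, while $w^j_{x'}$ has conditional law $P^{x'-x}(w^j_x,\cdot)$. Lemma 2 therefore gives
$$\mathbb E_{\tau^*}Y_j^{\rightarrow}(x,x')\le\mathbb E_{\tau^*}\operatorname{vol}(h_j)+\frac1i .$$
The configurations $(\tau^*,\operatorname{vol}(h_j))$ and $(\tau,\operatorname{vol}(h_j))$ are similar. By Lemmas 3 and 4,
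$$\mathbb E_\tau Y_j^{\rightarrow}(t,t')\le\mathbb E_\tau\operatorname{vol}(h_j)+\frac1i+\frac1b+K^{\rightarrow}(\delta+\gamma).$$

Next start again from $(\tau,t,t')$, and move first $t$ and then $t'$ to the left of all positions of copy $j$, using $K^{\leftarrow}$ exchanges. The graph is regular and the walk starts uniformly, so the reversed walk is again a simple random walk. Conditioning on the walk from the larger test position onward gives, in the same way,
$$\mathbb E_\tau Y_j^{\leftarrow}(t,t')\le\mathbb E_\tau\operatorname{vol}(h_j)+\frac1i+\frac1b+K^{\leftarrow}(\delta+\gamma).$$

Each test position crosses each of the $K$ template positions in exactly one of the two procedures. Hence $K^{\rightarrow}+K^{\leftarrow}=2K$. Add the two bounds and use (2). $\square$

### A.5 The hard distributions

Draw the symbols of $\tau$ independently, as follows. For each $j$, a symbol is $(j,-)$ with probability $p$, and is $(j,t)$ with $t$ uniform in $H_j$ with probability $p$. With the remaining probability $1-2rp\ge0$ it is $\star$. Given the walks $W=(w^1,\dots,w^r)$, the training examples are independent draws from one distribution, which we call $\mathcal Q_W$.

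Let $\alpha_j=\mathbb E\operatorname{vol}(h_j)$, and let $\beta_j=\Pr[w^j_t\notin h_j]$ for a fresh uniform $t\in H_j$. Then
$$\mathbb E\operatorname{err}_{\mathcal Q_W}(h)\ge p\sum_{j=1}^r(\alpha_j+\beta_j). \tag{4}$$

Fix $j$, and draw two fresh uniform positions from $H_j$. By the union bound, both corresponding vertices lie in $h_j$ with probability at least $1-2\beta_j$. After sorting, these positions form a $j$-regular triple with $\tau$, except with probability at most $(n+2)^2/M$. The number $K$ in Lemma 5 is binomial with mean $np$. Averaging that lemma gives
$$1-2\beta_j\le\frac{(n+2)^2}M+2\alpha_j+\frac2i+\frac2b+2np(\delta+\gamma).$$
Since $np\delta\le1/4$, it follows that
$$\alpha_j+\beta_j\ge\frac14-\xi,\qquad\text{where }\ \xi=\frac{(n+2)^2}M+\frac1i+\frac1b+n\gamma. \tag{5}$$

It remains to pass to realizable distributions. Each step of a walk backtracks with probability at most $1/i$. So, except with probability at most $rm/i$, no walk backtracks. In that case every walk traces a short path, because $m\le i$ and the girth exceeds $2i$.

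For such $W$, define $\mathcal D_W$ from $\mathcal Q_W$ by replacing each negative example that lies on the path of its own copy with $(\star,0)$. Then $\mathcal D_W$ is realizable by $\mathcal C_d$. Its total variation distance from $\mathcal Q_W$ is at most $rpm/|V|\le m/i$. The expected error is the probability of an event determined by $n$ training examples, one test example and the learner's randomness. It therefore changes by at most $(n+1)m/i$ when $\mathcal Q_W$ is replaced by $\mathcal D_W$. By (4) and (5),
$$\sup_{\mathcal D\text{ realizable}}\mathbb E\operatorname{err}_{\mathcal D}(A(S))\ \ge\ rp\Big(\frac14-\xi\Big)-\frac{(r+n+1)m}i. \tag{6}$$

The left side depends on neither $i$ nor $b$. Let $i\to\infty$ with $b$, and hence $m$, fixed. Then let $b\to\infty$. The right side tends to
$$\frac{rp}4=\min\Big\{\frac18,\frac r{16\,\delta n}\Big\}.$$
Since $r\ge d/3$, this proves Theorem 1. $\square$

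## B Proofs of the corollaries

**Binomial selection (Corollary 1).** A record that omits the modified index has the same probability under both neighbors, and that index is selected with probability $\delta$. Lemma 1 gives $(0,\delta)$-privacy. The number $k$ of kept examples is binomial with parameters $n$ and $\delta$. Given $k$, these examples are independent draws from $\mathcal D$. By Fact 1, the expected error is at most
$$d\,\mathbb E\frac1{k+1}=d\,\frac{1-(1-\delta)^{n+1}}{(n+1)\delta}\le\frac d{\delta n}.\qquad\square$$

**Selection from the public part (Corollary 2).** Fix $c_0\in\mathcal C$, and let $L_x=\{c\in\mathcal C:c(x)\ne c_0(x)\}$. Any two sets $L_x,L_{x'}$ are nested or disjoint, since otherwise $\{x,x'\}$ would be shattered. So every finite set of concepts has a linear order in which the trace of each $L_x$ is an interval: list the concepts depth first in the inclusion forest. Each constraint on the order involves at most three concepts. By compactness, $\mathcal C$ itself has a linear order in which every $L_x$ is an interval.

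Associate two *cuts* with $x$: the set of concepts below $L_x$, and the union of that set with $L_x$. If $L_x$ is empty, take both cuts to be empty. We also count $\emptyset$ and $\mathcal C$ as cuts. A pair of cuts $(J,J')$ defines the hypothesis
$$h_{J,J'}=\bigcup_{c\in J'\setminus J}c .$$
A cut is *named* by $\emptyset$, by $\mathcal C$, or by a training index together with one bit. There are $Q=(2n+2)^2$ pairs of names. The candidates of scheme 2 are the pairs of names that use only indices of negative examples.

Neighbors have the same candidates, and the error count $F$ of each candidate changes by at most one. Each weight, and also the normalizing sum, changes by a factor of at most $e^{\varepsilon/2}$. A positive example is never selected. Lemma 1 thus gives $(\varepsilon,0)$-privacy.

The cuts of the negative examples, together with $\emptyset$ and $\mathcal C$, form a chain. The target concept lies in $J'\setminus J$ for two consecutive members $J,J'$ of this chain. All concepts in $J'\setminus J$ agree with the target on the negative examples. Hence $h_{J,J'}$ contains the target and contains no negative example, so it has $F=0$.

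The normalizing sum is therefore at least one. A candidate chosen with probability $\pi$ satisfies $\varepsilon F/2\le\ln(1/\pi)$. Since the entropy of the choice is at most $\ln Q$, the selected hypothesis satisfies
$$\mathbb E F\le\frac2\varepsilon\ln Q. \tag{7}$$

Now fix any of the $Q$ pairs of names. Its hypothesis $h$ is determined by at most two training examples. Condition on these. At least $n-2$ other examples are then misclassified independently, each with probability $\operatorname{err}_{\mathcal D}(h)$. Since $1-e^{-1}\ge1/2$,
$$\mathbb E\exp\Big(\frac{n-2}2\operatorname{err}_{\mathcal D}(h)-F\Big)\le1 .$$
Sum over all pairs of names and apply Jensen's inequality. For the selected hypothesis this gives
$$\frac{n-2}2\,\mathbb E\operatorname{err}_{\mathcal D}(h)\le\mathbb EF+\ln Q.$$
Combining this with (7) proves the bound. $\square$

**More public information (Corollary 3).** The law of $\mathcal Q_W$ conditioned on label $0$ depends on neither $W$ nor $H$. For fixed $i$, a learner can therefore generate $N$ examples from this law by itself. The result is a private learner on $n$ examples, to which (4) and (5) apply. The integer $m$ does not depend on that learner.

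The conditional negative laws of $\mathcal Q_W$ and $\mathcal D_W$ differ in total variation by at most $rpm/((1-rp)|V|)\le m/i$. So the extra examples subtract at most $Nm/i$ from the right side of (6), and this term vanishes as $i\to\infty$.

For the second claim, take two disjoint copies of $X$. Let a concept be a member of $\mathcal C_d$ on the first copy together with the complement of a member of $\mathcal C_d$ on the second. This class has VC dimension at most $2d$. If label $0$ is public, use the hard distributions on the first copy. If label $1$ is public, use them on the second copy with the labels exchanged. $\square$
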